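# Finite-Time Breakdown in Power-Controlled District Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-shaped district heating network with heat losses is considered. The depot feeds in a prescribed thermal power, and the consumers return their water at a fixed temperature above that of the ground. It is asked whether solvability survives small errors in the power. Suppose that there is one consumer, or that the water comes back to the depot without cooling. Then every bounded power schedule with a global solution is destroyed by a perturbation of relative size $\varepsilon$ and arbitrarily small energy, within a time $O(\log(1/\varepsilon))$. The time up to which such perturbations are harmless is determined exactly by a recursion. For general return networks breakdown is proved under a nonresonance condition. It is inherited by all sufficiently fine upwind discretizations. At stationary states the logarithmic order is optimal.

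## 1. Introduction

A district heating network carries hot water from a depot to consumers, who regulate their flow so as to receive the heat they need. The operator pays for thermal power, which makes power a natural control. This choice closes a loop. Colder water at the consumers raises the flow, and at a given power a higher flow leaves the depot colder.

Krug, Mehrmann and Schmidt [8] optimize such networks with the depot powers as controls. Jäkle, Reichle and Volkwein [7] study the differential-algebraic equation (DAE) obtained by upwind discretization on a tree. They prove local solvability. They obtain optimal controls under the hypothesis that *every* control in a box has a solution on the whole horizon [7, Assumption 3.6]. Well-posedness of related transport models is treated in [2, 9]. In [11] the supply temperature is the control and the return temperature is constant. Concerning stability, linear delay models are studied in [4]. The closest work is [5], where linearization shows that transport delay can destabilize a system with two suppliers. We know of no earlier result on breakdown under small perturbations of the power.

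We ask the following question: *if a power schedule $P$ works for all times, how long do the schedules near $P$ work?* The contributions are these.

(i) For one consumer, or for a return network without cooling, we determine exactly how long the solution withstands power deficits of relative size $\varepsilon$ and small total energy (Theorem 3.6). Afterwards a train of short pulses, with any slightly larger size, drives the flow to infinity. The breakdown part extends to all return networks under a nonresonance condition (Theorem 3.7).

(ii) In these cases, for bounded $P$ and arbitrary time-dependent demands, the critical time is at most a constant plus
$$
\frac{\bar T-\overline T_{\rm out}}{\kappa\,(\overline T_{\rm out}-T_{\rm ext})}\,\log\frac1\varepsilon
$$
(Theorem 4.1). Here $\bar T$ bounds the mean forward temperature, $\overline T_{\rm out}>T_{\rm ext}$ are the return and ground temperatures, and $\kappa>0$ is the smallest forward cooling rate. At stationary states we find the exact coefficient (Theorem 4.4).

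(iii) In the same cases, [7, Assumption 3.6] fails on all fine meshes for every box around such a schedule, however narrow, once the horizon is logarithmically large (Corollary 4.2).

Several tools are borrowed. It is classical that the difference part of a neutral delay equation governs its high frequencies [6]. Coron and Nguyen [3] produce instabilities of hyperbolic systems by following a tree of state-dependent backward characteristics. We also use half-relaxed limits [1] and a functional in the spirit of the relative entropy method [10].

Section 2 contains the model. Section 3 characterizes the critical time, and Section 4 estimates it. Examples follow in Section 5. Three technical lemmas are proved in the appendix.

## 2. The state equations and their solutions

The forward pipes $e\in I_f$ form a tree directed away from the depot, and the return pipes form a tree directed towards it. The leaves of both trees are the consumers $i=1,\dots,m$. One pipe leaves the depot and one enters it. The forward pipe ending at consumer $i$ has the number $i$.

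Each pipe is parametrized by $x\in[0,1]$. In the notation of [7] we set
$$
\theta=T-\overline T_{\rm out},\quad a=\overline T_{\rm out}-T_{\rm ext},\quad C_e=c_p\rho A_eL_e,\quad q_e=c_p\rho A_ev_e,\quad \kappa_e=\frac{4k_e}{c_p\rho d_e}.
$$
Thus $C_e>0$ is a heat capacity, $q_e$ a flow and $\kappa_e\ge0$ a cooling rate. From now on $T$ denotes a time.

Mass is conserved, so $q_e$ is the sum of the flows $q_i$ of the consumers served by $e$. Put $q=\sum_{i=1}^m q_i$ and $X_e(t)=\int_0^tq_e$. Let $w_i(t)=\theta_i(t,1)$ be the arrival temperature at consumer $i$. Let $\theta_S$ and $\theta_R$ be the temperatures leaving and entering the depot. The equations are
$$
\partial_t\theta_e+\frac{q_e}{C_e}\,\partial_x\theta_e=-\kappa_e(\theta_e+a),\qquad q_iw_i=Q_i,\qquad q\,(\theta_S-\theta_R)=P. \tag{2.1}
$$
The temperature is continuous at forward junctions. It is $0$ where water leaves a consumer, and it is mixed in proportion to the flows at return junctions. The power $P$ is the sum $P_w+P_g$ of [7]. The pressures do not act on (2.1) and are omitted.

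**Assumption 2.1.** The following holds throughout.

1) $a>0$ and $\kappa:=\min_{e\in I_f}\kappa_e>0$.
2) The demands $Q_i$ are continuous on $[0,\infty)$, and $Q_i\ge Q_{\min}>0$.
3) The initial state $\theta^0\ge-a$ is continuous on each pipe, nonpositive on the return pipes, and satisfies the coupling conditions. Moreover $w_i(0)>0$ and $P_0:=q(0)(\theta_S(0)-\theta_R(0))>0$.

**Definition 2.2.** A *control* is a continuous function $P>0$ on $[0,\infty)$ with $P(0)=P_0$. A *solution* is continuous on each pipe, has $w_i>0$, and satisfies the transport equation along characteristics. For $\eta>0$, the *cut-off problem* has $q_i=Q_i/\max\{w_i,\eta\}$ and no sign condition on $w_i$.

All solutions satisfy $\theta\ge-a$ and $\theta_R\le0$. In particular,
$$
P/q\ge\theta_S. \tag{2.2}
$$

Until pipe $i$ has been flushed, its content at a time $t_1$ determines its flow. Indeed, put
$$
\xi_e(t)=\frac{X_e(t)-X_e(t_1)}{C_e},\qquad F_e(t,\xi)=e^{-\kappa_e(t-t_1)}\big(\theta_e(t_1,1-\xi)+a\big)-a .
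$$
Then $\theta_e(t,1)=F_e(t,\xi_e(t))$ while $\xi_e\le1$. The inverse $\sigma$ of $\xi_i$ therefore solves
$$
Q_i(\sigma)\,\sigma'=C_i\max\{F_i(\sigma,\xi),\eta\},\qquad\sigma(0)=t_1, \tag{2.3}
$$
with $\eta=0$ for the original problem. In the unknown $\int_{t_1}^\sigma Q_i$ the right-hand side is Lipschitz. Hence (2.3) has a unique solution on $[0,1]$. By Gronwall's lemma, $\sigma$ converges uniformly whenever $\theta_i(t_1,\cdot)$ stays bounded and converges in $L^1$.

The next lemma is proved in Appendix A.

**Lemma 2.3.** Let $\eta,T>0$.

1) The cut-off problem has a unique global solution for every control. On $[0,T]$ the functions $\theta$, $q_i$ and $1/q_i$ have bounds which depend on $P$ only through $\max_{[0,T]}P$.
2) Let the controls $P^k$ be uniformly bounded on $[0,T]$ and converge to the control $P$ in $L^1(0,T)$. Then $X_e^k\to X_e$ uniformly on $[0,T]$, and $\theta^k(t,\cdot)\to\theta(t,\cdot)$ in $L^1$ for each $t\le T$. If $P^k\to P$ uniformly, then $\theta^k\to\theta$ uniformly.

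Consequently (2.1) has a unique solution on a maximal interval $[0,\tau(P))$. If $\tau(P)<\infty$, then some $w_i$ has infimum $0$, so the flow is unbounded.

Let $\alpha_i(t)$ be the time at which the water reaching consumer $i$ at time $t$ left the depot. Then
$$
w_i(t)+a=g_i(t)\big(\theta_S(\alpha_i(t))+a\big), \tag{2.4}
$$
where $g_i=\exp(-\sum_e\kappa_er_e)<1$ and $r_e$ are the residence times on the way. If this water was already in the forward network at time $0$, we set $\alpha_i(t)=0$ and define $g_i(t)$ by (2.4).

Similarly, follow the backward characteristic from the depot at time $t$ to a return junction $j$. Let $\beta_j(t)$ be the time at which it gets there, or $0$ if it meets the initial line first.

We record four consequences of the method of characteristics, in the situation of Lemma 2.3-2).

- **(C1)** The maps $\alpha_i,\beta_j$ are continuous, nondecreasing, and strictly increasing where positive. On $[0,T]$ they are at most $\max\{t-h,0\}$ for some $h>0$.
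- **(C2)** The characteristics converge, and $\alpha_i^k,\beta_j^k,g_i^k$ converge uniformly. Indeed, they depend only on the $X_e^k$ and on the continuous datum $\theta^0$.
- **(C3)** If $t_k\to t$ and $q_i^k(\beta_j^k(t_k))\to q_i(\beta_j(t))$ for all $i,j$, then $\theta_R^k(t_k)\to\theta_R(t)$. Indeed, all mixing weights and cooling factors converge.
- **(C4)** If $t_k\to0$ and $P^k(t_k)\to P_0$, then $w_i^k(t_k)\to w_i(0)$ and $\theta_S^k(t_k)\to\theta_S(0)$. Indeed, the outlet values near time $0$ come from $\theta^0$.

By *induction in time* we mean induction on $\lceil t/h\rceil$.

We call the return *simple* if $m=1$, or if $\kappa_e=0$ and $\theta_e^0=0$ on all return pipes. There is no mixing in the first case, and $\theta_R\equiv0$ in the second. In both cases $\theta_R^k\to\theta_R$ uniformly.

The DAE of [7] divides pipe $e$ into $n_e$ cells and replaces the transport equation by
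$$
\dot\theta_{e,j}=\frac{n_eq_e}{C_e}(\theta_{e,j-1}-\theta_{e,j})-\kappa_e(\theta_{e,j}+a),\qquad\theta_{e,j}(0)=\theta^0_e(j/n_e), \tag{2.5}
$$
for $j=1,\dots,n_e$. The values $\theta_{e,0}$ and $\theta_{e,n_e}$ serve as inlet and outlet values in the algebraic equations. Of a solution we require only $w_i>0$, which is less than [7] requires. Put $n=\min_en_e$.

**Lemma 2.4.** If $T<\tau(P)$, the DAE has a solution on $[0,T]$ for all large $n$, and $\theta_{e,j}(t)-\theta_e(t,j/n_e)\to0$ uniformly as $n\to\infty$.

**Definition 2.5.** A control $P$ *fails robustly before* $T$ if

1) $\tau(\tilde P)<T$ for all controls $\tilde P$ that are uniformly close enough to $P$, and
2) the DAE with control $P$ has no solution on $[0,T]$ for all large $n$.

**Lemma 2.6.** Let $t_1<\tau(P)$, and let $\sigma$ solve (2.3) with $\eta=0$ for some $i$. Suppose that some $\xi_*\in(0,1)$ satisfies
$$
\sigma(\xi_*)<T\qquad\text{and}\qquad F_i(\sigma(\xi_*),\xi_*)<0 .
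$$
Then $P$ fails robustly before $T$.

Both lemmas are proved in Appendix B.

## 3. The critical time

We fix a control $P$, and $\theta,q_i,\alpha_i,\beta_j,g_i$ refer to its solution. We also fix a continuous function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, which specifies when errors may occur. For $0<\varepsilon<1$ let
$$
\mathscr U_\varepsilon=\{\text{controls }\tilde P:\ (1-\varepsilon\chi)P\le\tilde P\le P\}.
$$

**Definition 3.1.** Let $T<\tau(P)$. We call $P$ *$\varepsilon$-safe on $[0,T]$* if there are $\eta,\mu>0$ such that every $\tilde P\in\mathscr U_\varepsilon$ with $\int_0^T(P-\tilde P)<\mu$ has a solution on $[0,T]$ with all $\tilde w_i\ge\eta$.

Safety persists when $\varepsilon$ decreases. It also persists when $T$ decreases, because a control can be led back to $P$ within $\mathscr U_\varepsilon$ arbitrarily fast. The solutions in Definition 3.1 solve a common cut-off problem, so (C1)–(C4) apply to them.

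### 3.1. The frozen equations

An error of small energy hardly changes the travel times, but it can change the instantaneous flows considerably. We therefore freeze $\alpha_i$, $g_i$ and $\theta_R$, and keep the nonlinear depot equation:
$$
W_i(t)+a=g_i(t)\big(\Theta_S(\alpha_i(t))+a\big),\qquad
\Theta_S(t)=\theta_R(t)+\frac{(1-\varepsilon\chi(t))P(t)}{\sum_iQ_i(t)/W_i(t)}, \tag{3.1}
$$
with $\Theta_S(0)=\theta_S(0)$. By (C1) this is an explicit recursion with a continuous solution. The *critical time* is
$$
\tau_\varepsilon=\sup\{T<\tau(P):\ W_i>0\text{ on }[0,T]\text{ for all }i\}.
$$

If $\tau_\varepsilon<\tau(P)$, then $W_i(\tau_\varepsilon)=0$ for some $i$. For this $i$ we have $\alpha_i(\tau_\varepsilon)>0$, since $W_i=w_i$ wherever $\alpha_i=0$.

The recursion is monotone. Induction in time shows that $W_i\le w_i$ and $\Theta_S\le\theta_S$, and that both are continuous and nonincreasing in $\varepsilon$. Hence $\tau_{\varepsilon'}\to\tau_\varepsilon$ as $\varepsilon'\downarrow\varepsilon$. For $\varepsilon'>\varepsilon$ and $t<\tau_{\varepsilon'}$ the same induction gives
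$$
\Theta_S^\varepsilon(t)<\theta_S(t)\quad\Longrightarrow\quad\Theta_S^{\varepsilon'}(t)<\Theta_S^\varepsilon(t). \tag{3.2}
$$
Indeed, the premise forces $\chi(t)>0$ or $\Theta_S^\varepsilon(\alpha_i(t))<\theta_S(\alpha_i(t))$ for some $i$.

If the return is not simple, a pulse also acts through the mixing weights. The following condition keeps the two effects apart.

**Definition 3.2.** Let $\mathcal A(s)$ be the set of positive values at $s$ of all compositions of the $\alpha_i$, including the identity. Let $\mathcal B(s)$ be the corresponding set for compositions of the $\alpha_i$ and $\beta_j$ that contain at least one $\beta_j$. Both sets are finite by (C1). The time $s$ is *nonresonant* if $\mathcal A(s)\cap\mathcal B(s)=\emptyset$. The control $P$ is *nonresonant* if such times are dense in $(0,\tau(P))$.

**Remark 3.3.** Resonance is exceptional in the following sense. Keep the forward part of a global solution, vary the capacity $C_N$ of the pipe entering the depot, and define $P$ by the last equation of (2.1). Then $P$ is nonresonant for all but countably many $C_N$.

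To see this, let $V$ and $V'$ be compositions of the first and second kind. The value $V(s)$ does not depend on $C_N$, whereas $V'(s)$ is strictly decreasing in $C_N$ while it is positive. The sets $\{s:V(s)=V'(s)>0\}$ are thus disjoint for different $C_N$, and only countably many have positive measure. There are countably many pairs $(V,V')$. ◇

### 3.2. Alignment of pulses

The value $\theta_S(s)$ depends on the power at all times in $\mathcal A(s)$. Pulses placed at these times change the flows, and so move the times they were meant to hit. We resolve this by a fixed point argument.

**Lemma 3.4.** Let $P$ be $\varepsilon$-safe on $[0,T]$, and let $0<s\le T$ with $s<\tau_\varepsilon$. Suppose that the return is simple or that $s$ is nonresonant. Then there are $P^k\in\mathscr U_\varepsilon$ with $\int_0^\infty(P-P^k)\to0$ and $\theta_S^k(s)\to\Theta_S(s)$.

*Proof.* Let $\mathcal V$ be the finite set of words $V$ in the $\alpha_i$ with $V(s)>0$. For $r,\omega>0$ and $c$ in the cube $K_r=\prod_{V\in\mathcal V}[V(s)-r,V(s)+r]$ put
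$$
P_c=(1-\varepsilon\chi\psi_c)P,\qquad\psi_c(t)=\max_{V\in\mathcal V}\big(1-|t-c_V|/\omega\big)^+ .
$$
Then $\int_0^\infty(P-P_c)=O(\omega)$ uniformly in $c$. For small $\omega$, safety gives solutions on $[0,T]$ with arrival temperatures at least $\eta$.

Let $V_c$ be the word $V$ formed with the departure maps of $P_c$. By (C2) the map $c\mapsto(V_c(s))_{V\in\mathcal V}$ is continuous, and it tends uniformly to the centre of $K_r$ as $\omega\to0$. For small $\omega\le r$ it maps $K_r$ into itself, so Brouwer's theorem gives a fixed point.

Taking $r=1/k$ we obtain controls $P^k$ with
$$
P^k=(1-\varepsilon\chi)P\quad\text{at all times }V^k(s),\ V\in\mathcal V. \tag{3.3}
$$
Moreover, $P^k=P$ outside the $2/k$-neighbourhood of $\mathcal A(s)$.

We claim that
$$
\theta_R^k(t_k)\to\theta_R(t)\qquad\text{whenever }t_k\to t\in\mathcal A(s). \tag{3.4}
$$
This is clear for a simple return. Otherwise call a time $t$ *quiet* if $\theta_S^k(t_k)\to\theta_S(t)$ and $w_i^k(t_k)\to w_i(t)$ for all $i$ and all $t_k\to t$. The time $0$ is quiet by (C4).

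Let $t\in\mathcal B(s)$. The earlier times $\alpha_i(t),\beta_j(t)$ lie in $\mathcal B(s)\cup\{0\}$. Also $P^k=P$ near $t$ for large $k$, since $t\notin\mathcal A(s)$. Induction in time with (2.4), (C2) and (C3) shows that all of $\mathcal B(s)$ is quiet. For $t\in\mathcal A(s)$ the times $\beta_j(t)$ are therefore quiet, and (C3) gives (3.4).

Finally we show that $\theta_S^k(V^k(s))\to\Theta_S(V(s))$ for every word $V$ in the $\alpha_i$. If $V(s)=0$, this is (C4). Let $V(s)>0$ and suppose it holds for the words $\alpha_i\circ V$. Then (2.4) and (C2) give $w_i^k(V^k(s))\to W_i(V(s))>0$. The depot equation, (3.3) and (3.4) give the assertion for $V$. Induction in time reaches the empty word, which proves the lemma. ∎

**Lemma 3.5.** Let $0\le t_1<t_*<\tau(P)$ satisfy $X_i(t_*)-X_i(t_1)<C_i$ and $\alpha_i(t_*)>0$. Let $P$ be $\varepsilon$-safe on $[0,t_1]$. Suppose that $P^k\in\mathscr U_\varepsilon$ converge to $P$ in $L^1(0,t_1)$, that $s_k\to\alpha_i(t_*)$, and that
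$$
\limsup_{k\to\infty}\ g_i(t_*)\big(\theta_S^k(s_k)+a\big)<a .
$$
Then for all $T>t_*$ and $\mu>0$ some $\tilde P\in\mathscr U_\varepsilon$ with $\int_0^\infty(P-\tilde P)<\mu$ fails robustly before $T$.

*Proof.* Put $\xi_*=(X_i(t_*)-X_i(t_1))/C_i\in(0,1)$. Under $P^k$, follow the water leaving the depot at time $s_k$ towards consumer $i$. By (C2), at time $t_1$ it is at a position $1-\xi^k$ of pipe $i$, where $\xi^k\to\xi_*$.

The states at time $t_1$ converge in $L^1$. Hence the solutions of (2.3) with $\eta=0$ converge uniformly, and $\sigma^k(\xi^k)\to t_*$. It follows that
$$
F_i^k(\sigma^k(\xi^k),\xi^k)+a=\big(g_i(t_*)+o(1)\big)\big(\theta_S^k(s_k)+a\big).
$$
So Lemma 2.6 applies to $P^k$ for large $k$. Its hypothesis involves the control only on $[0,t_1]$, and we may lead $P^k$ back to $P$ right after $t_1$. ∎

### 3.3. Safety and breakdown

**Theorem 3.6.** *Let the return be simple.*

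1) *For $T<\tau(P)$, the control $P$ is $\varepsilon$-safe on $[0,T]$ if and only if $T<\tau_\varepsilon$.*
2) *Let $\tau_\varepsilon<\tau(P)$. For all $\bar\varepsilon\in(\varepsilon,1)$, $T>\tau_\varepsilon$ and $\mu>0$, some $\tilde P\in\mathscr U_{\bar\varepsilon}$ with $\int_0^\infty(P-\tilde P)<\mu$ fails robustly before $T$.*

*Proof.* 1) Let $T<\tau_\varepsilon$, and choose $\eta>0$ with $W_i\ge2\eta$ on $[0,T]$. Take any $P^k\in\mathscr U_\varepsilon$ converging to $P$ in $L^1(0,T)$, and solve the cut-off problems. Since $w_i\ge W_i$, the cut-off is inactive for $P$. We claim that, whenever $t_k\to t$ in $[0,T]$,
$$
\liminf w_i^k(t_k)\ge W_i(t),\qquad\liminf\theta_S^k(t_k)\ge\Theta_S(t).
$$
For $t=0$ this is (C4). By (2.4) and (C2), the second inequality at $\alpha_i(t)$ gives the first at $t$. The first inequalities at $t$ give the second at $t$, because $\theta_R^k\to\theta_R$ uniformly and
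$$
\theta_S^k=\theta_R^k+\frac{P^k}{\sum_iQ_i/\max\{w_i^k,\eta\}}
$$
is nondecreasing in $P^k$ and in each $w_i^k$. The claim follows by induction in time. By compactness, $w_i^k\ge\eta$ on $[0,T]$ for large $k$. Thus $P$ is $\varepsilon$-safe on $[0,T]$.

Conversely, suppose that $\tau_\varepsilon<\tau(P)$ and that $P$ is $\varepsilon$-safe on $[0,\tau_\varepsilon]$ with constant $\eta$. Choose $i$ and $t<\tau_\varepsilon$ with $W_i(t)<\eta$ and $s:=\alpha_i(t)>0$. Under the controls of Lemma 3.4, the water leaving at time $s$ reaches consumer $i$ at times $t_k\to t$. Then $w_i^k(t_k)\to W_i(t)<\eta$, a contradiction.

2) Put $t_*=\tau_\varepsilon$, choose $i$ with $W_i(t_*)=0$, and put $s=\alpha_i(t_*)>0$. Take $t_1<t_*$ with $X_i(t_*)-X_i(t_1)<C_i$, so that $s<t_1$. Take $\varepsilon'\in(\varepsilon,\bar\varepsilon)$ with $\tau_{\varepsilon'}>t_1$. By part 1), $P$ is $\varepsilon'$-safe on $[0,t_1]$.

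Since $W_i(t_*)<w_i(t_*)$, we have $\Theta_S^\varepsilon(s)<\theta_S(s)$. Now (3.2) yields
$$
g_i(t_*)\big(\Theta_S^{\varepsilon'}(s)+a\big)<g_i(t_*)\big(\Theta_S^{\varepsilon}(s)+a\big)=a.
$$
Apply Lemmas 3.4 and 3.5 with $\varepsilon'$. ∎

**Theorem 3.7.** *Let the return network be arbitrary. Suppose that $P$ is nonresonant, $\chi>0$ on $(0,\infty)$, and $\tau_\varepsilon<\tau(P)$. Then $P$ is not $\varepsilon$-safe on $[0,\tau_\varepsilon]$, and the conclusion of Theorem 3.6-2) holds.*

*Proof.* In the converse part of the preceding proof, $\alpha_i$ is continuous and strictly increasing near $\tau_\varepsilon$. So $t$ can be chosen with $s=\alpha_i(t)$ nonresonant. This proves the first assertion.

Choose an integer $M$ so large that, with $\Delta=\tau_\varepsilon/M$, each $X_i$ increases by less than $C_i$ on every subinterval of $[0,\tau_\varepsilon]$ of length $\Delta$. For $\varepsilon'\in[\varepsilon,\bar\varepsilon]$ consider the largest $l\in\{0,\dots,M\}$ such that $P$ is $\varepsilon'$-safe on $[0,l\Delta]$. It is less than $M$. Pick $\varepsilon_1<\varepsilon_2$ with the same $l$.

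Since $P$ is not $\varepsilon_1$-safe on $[0,(l+1)\Delta]$, there are $P^k\in\mathscr U_{\varepsilon_1}$ converging to $P$ in $L^1(0,(l+1)\Delta)$, a consumer $i$, and times $t_k<\tau(P^k)$ with
$$
w_i^k(t_k)\to0,\qquad l\Delta<t_k\le(l+1)\Delta,\qquad t_k\to t_* .
$$
Use (2.3) with $t_1=l\Delta$ and $\eta=0$. Then $\sigma^k\to\sigma$ uniformly, and $\sigma$ is strictly increasing up to and slightly beyond $\xi_i(t_*)<1$. Hence $X_i^k(t_k)\to X_i(t_*)$. Together with (C2) on $[0,l\Delta]$ and (2.4), this gives
$$
s_k:=\alpha_i^k(t_k)\to s:=\alpha_i(t_*),\qquad g_i(t_*)\big(\theta_S^k(s_k)+a\big)\to a .
$$
If $s=0$, the last limit would be $w_i(t_*)+a>a$ by (C4). Thus $0<s<l\Delta$ and $g_i(t_*)<1$. In particular, $\theta_S^k(s_k)$ has a positive limit.

We add one more pulse:
$$
\hat P^k=P^k-(\varepsilon_2-\varepsilon_1)\,\chi P\,(1-k|t-s_k|)^+\in\mathscr U_{\varepsilon_2}.
$$
For large $k$ these controls have solutions on $[0,l\Delta]$ with uniformly bounded flows. The new pulse has then reached no outlet by time $s_k$. Using $P\ge P^k$ and (2.2), we get
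$$
\hat\theta_S^k(s_k)=\theta_S^k(s_k)-(\varepsilon_2-\varepsilon_1)\frac{\chi(s_k)P(s_k)}{q^k(s_k)}\le\big(1-(\varepsilon_2-\varepsilon_1)\chi(s_k)\big)\,\theta_S^k(s_k).
$$
As $s>0$, we have $\chi(s)>0$ and $t_*>\Delta$. Lemma 3.5 now applies to $\hat P^k$ with $\varepsilon_2$ and $t_1=t_*-\Delta\le l\Delta$. ∎

## 4. Breakdown in logarithmic time

It remains to estimate $\tau_\varepsilon$. These estimates hold for every return network. For $t<\tau_\varepsilon$ put $p_i=q_i/q$ and $\delta_i=1-W_i/w_i\in[0,1)$. The inequality between harmonic and arithmetic means gives
$$
\theta_S-\Theta_S=\frac Pq\Big(1-\frac{1-\varepsilon\chi}{\sum_ip_i/(1-\delta_i)}\Big)\ \ge\ \frac Pq\,\max\Big\{\varepsilon\chi,\ \sum_ip_i\delta_i\Big\}. \tag{4.1}
$$

### 4.1. Arbitrary solutions

Let $C=\sum_{e\in I_f}C_e$ and $H=\sum_{e\in I_f}C_e\int_0^1(\theta_e+a)\,dx$. The heat balance and (2.2) give $H'\le P-\kappa H$. For bounded $P$, the mean forward temperature $H/C-a$ therefore has an upper bound $\bar\theta>0$.

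The time that water spends in the forward network is then bounded as well. Follow a characteristic towards consumer $i$, and let $G$ be the part of $H$ on the path between it and the consumer. No water crosses the characteristic, and side branches only withdraw heat. Thus $G'\le-q_i(w_i+a)\le-Q_{\min}$, and the residence time is at most $C(\bar\theta+a)/Q_{\min}$.

**Theorem 4.1.** *Let $\bar\theta>0$ bound the mean forward temperature, and let $D$ bound the residence time in the forward network. If $\chi=1$ on $[t_0,t_0+D]$, then*
$$
\tau_\varepsilon\le t_0+2D+\frac{\bar\theta}{\kappa a}\log\frac1\varepsilon .
$$

*Proof.* We may assume $\tau_\varepsilon>t_0+2D$. Let $\Theta$ solve the transport equation on the forward tree with the flows $q_e$, the initial state $\theta^0$ and the inlet value $\Theta_S$. Its arrival temperatures are the $W_i$, and $\Theta\le\theta$.

For $t<\tau_\varepsilon-D$ we have $\Theta>0$ everywhere. Otherwise a nonpositive value would reach a consumer before $\tau_\varepsilon$. For these times $\delta=1-\Theta/\theta$ thus lies in $[0,1)$.

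Along characteristics $(\theta-\Theta)'=-\kappa_e(\theta-\Theta)$ and $\theta'=-\kappa_e(\theta+a)$. Hence
$$
\delta'=\frac{\kappa_ea}{\theta}\,\delta . \tag{4.2}
$$
So heat loss amplifies the relative deficit. By (4.1) and (2.2), its value at the depot satisfies
$$
\delta_S\ge\max\Big\{\varepsilon\chi,\ \sum_ip_i\delta_i\Big\}. \tag{4.3}
$$

All water in the forward network at time $t_0+D$ left the depot while $\chi=1$. Therefore $\delta\ge\varepsilon$ everywhere at that time, and by (4.2) and (4.3) also afterwards. For $t_0+D\le t<\tau_\varepsilon-D$ put
$$
L(t)=\sum_{e\in I_f}C_e\int_0^1\log\delta\,dx\le0 .
$$
The fluxes at the junctions cancel, so
$$
L'=q\Big(\log\delta_S-\sum_ip_i\log\delta_i\Big)+\sum_{e\in I_f}\kappa_ea\,C_e\int_0^1\frac{dx}{\theta_e}.
$$
The first term is nonnegative by (4.3) and concavity of the logarithm. The second is at least $\kappa aC/\bar\theta$ by Jensen's inequality. Thus
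$$
0\ge L(t)\ge C\log\varepsilon+\frac{\kappa aC}{\bar\theta}\,(t-t_0-D).
$$
Letting $t\uparrow\tau_\varepsilon-D$ proves the theorem. ∎

**Corollary 4.2.**

1) *Let the return be simple. Among the bounded controls with the supremum norm, those with a global solution form a nowhere dense set.*
2) *Let $0\le P_a<\inf P\le\sup P\le P_b<\infty$ and $0<\varepsilon<1-P_a/\inf P$. Suppose that the return is simple or $P$ is nonresonant, and that*
$$
2D+\frac{\bar\theta}{\kappa a}\log\frac1\varepsilon<t_f<\tau(P).
$$
*Then there is a control with values in $[P_a,P_b]$ for which the DAE has no solution on $[0,t_f]$, for all large $n$.*

*Proof.* Choose $\chi>0$ on $(0,\infty)$ with $\chi=1$ on $[t_0,\infty)$. If $P$ is bounded and $\tau(P)=\infty$, then $\tau_\varepsilon<\infty$ for all $\varepsilon$. By Theorem 3.6, every neighbourhood of $P$ contains a nonempty open set of controls with finite lifespan. This gives 1).

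For 2), take $t_0$ so small that Theorem 4.1 gives $\tau_\varepsilon<t_f$. Apply Theorem 3.6 or 3.7 with $\varepsilon<\bar\varepsilon<1-P_a/\inf P$. ∎

**Remark 4.3.** Let the return be simple, and let $P$ be bounded with $\tau(P)=\infty$.

1) In Theorems 3.6 and 4.1 the function $\chi$ may vanish shortly after $t_0+D$. An error during one such period therefore suffices, even if the schedule is followed exactly ever after.
2) No shortage of energy is needed. For $\varepsilon\le\frac12$ the control $P^+=(1+2\varepsilon\chi)P$ satisfies $(1-\varepsilon\chi)P^+\ge P$. Either $\tau(P^+)<\infty$, or the two theorems apply to $P^+$. In both cases some control between $P$ and $(1+2\varepsilon)P$ has a finite lifespan. ◇

### 4.2. Stationary states

Let $P$ and the $Q_i$ be constant, and let $\theta^0$ be stationary. Denote the travel time to consumer $i$ by $D_i$, and put $D=\max_iD_i$. By (2.4) and (2.2) we have $w_i<g_i\theta_S\le g_iP/q$. Hence
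$$
c_i:=\frac{p_ig_iP}{q\,w_i}>p_i,\qquad\text{and so}\qquad\sum_ic_i>1 .
$$
Let $\lambda>0$ be the unique real root of $\sum_ic_ie^{-\lambda D_i}=1$.

**Theorem 4.4.** *In this stationary situation let $\chi=1$ on $[t_0,t_0+D]$.*

1) *As $\varepsilon\to0$, we have $\tau_\varepsilon=\lambda^{-1}\log(1/\varepsilon)+O(1)$.*
2) *There is $c>0$ such that, for small $\varepsilon$, every control with $|\tilde P-P|\le\varepsilon P$ satisfies $\tau(\tilde P)\ge c\log(1/\varepsilon)$.*

*Proof.* 1) Put $d=\theta_S-\Theta_S$, with $d=0$ for $t\le0$. Then $\delta_i(t)=g_id(t-D_i)/w_i$, and (4.1) gives
$$
P/q>d(t)\ge\max\Big\{\varepsilon\chi(t)P/q,\ \sum_ic_i\,d(t-D_i)\Big\}.
$$
Induction in time yields $d(t)\ge\varepsilon(P/q)e^{\lambda(t-t_0-D)}$ for $t_0\le t<\tau_\varepsilon$. Hence $\tau_\varepsilon\le t_0+D+\lambda^{-1}\log(1/\varepsilon)$.

For the lower bound we expand the equality in (4.1). There are $K,d_0>0$ such that $\max_id(t-D_i)\le d_0$ implies $\delta_i(t)\le\frac12$ and
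$$
d(t)\le\sum_ic_i\,d(t-D_i)+K\varepsilon+K\max_id(t-D_i)^2 .
$$
Define
$$
b_1=\frac K{\sum_ic_i-1},\qquad b_2=\frac{4K}{1-\sum_ic_ie^{-2\lambda D_i}},\qquad y=b_1\varepsilon e^{\lambda(t+D)},\qquad u=y+b_2y^2-b_1\varepsilon .
$$
Then $u\ge0$ on $[-D,0]$ and $u(t)-\sum_ic_iu(t-D_i)=K\varepsilon+4Ky(t)^2$. By induction in time, $d\le u\le2y$ as long as $y\le\min\{1/b_2,d_0/2\}$. This lasts until time $\lambda^{-1}\log(1/\varepsilon)-O(1)$, and until then $W_i\ge w_i/2$.

2) Extend the perturbed solution to $t<0$ by the stationary state. Put $z(t)=\max_{s\le t}\max_i|\tilde w_i(s)-w_i|$. As long as $z\le\frac12\min_iw_i$, the flows and mixing weights deviate by $O(z)$.

A residence time satisfies $q_e(\tilde r_e-r_e)=\int(q_e-\tilde q_e)$, where the integral is taken over the passage. Its deviation is therefore both $O(z)$ and $O(\int_0^tz)$. It follows that $\tilde\theta_S-\theta_S=O(\varepsilon+z)$, and (2.4) gives
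$$
z(t)\le K\Big(\varepsilon+z(t-h)+\int_0^tz\Big)
$$
with constants $K,h>0$. Choose $\Lambda>0$ with $Ke^{-\Lambda h}+K/\Lambda\le\frac12$. Multiplying by $e^{-\Lambda t}$ and taking suprema gives $z(t)\le2K\varepsilon e^{\Lambda t}$, which implies the assertion. ∎

## 5. Examples

### 5.1. Example 1: No heat loss

Drop Assumption 2.1-1), and let all $\kappa_e$ vanish and $\theta_R\equiv0$. Then (3.1) gives $W_i(t)=\Theta_S(\alpha_i(t))>0$ wherever $\alpha_i>0$, so $\tau_\varepsilon=\tau(P)$. The proof of safety in Theorem 3.6 does not use $\kappa>0$. Every control is therefore $\varepsilon$-safe on $[0,T]$ for all $\varepsilon<1$ and $T<\tau(P)$. The breakdown found above is caused by heat loss.

### 5.2. Example 2: A coarse mesh

Take one consumer, one forward pipe with one cell, and $\theta_R\equiv0$. The DAE becomes
$$
C\dot w=P-Q-\kappa C(w+a).
$$
Every control with $P\ge Q+\kappa Ca$ has a global solution. A coarse mesh can thus hide the effect completely.

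### 5.3. Example 3: Realistic parameters

Run 2 of [7] has $\kappa\approx2.9\cdot10^{-6}\,\mathrm s^{-1}$ and $a=44\,$K. If the mean forward temperature stays below $80\,^\circ$C, then $\bar\theta=30\,$K and $\bar\theta/(\kappa a)\approx2.7$ days. For $\varepsilon=1\%$, Theorem 4.1 bounds the critical time by about $12.5$ days plus $t_0+2D$. This is far beyond the one-hour optimization horizon used in [7].

**Remark 5.1.** The results concern the model (2.1), which contains no dispersion and no heat storage in the pipe walls. The pulses may be very short, and we give no estimate of the mesh needed to resolve them. For resonant controls with a non-simple return, the estimates of $\tau_\varepsilon$ hold, but we have not proved breakdown. ◇

## A. Proof of Lemma 2.3

On $[0,T]$ all flows are at most $\bar q=\sum_i\max_{[0,T]}Q_i/\eta$. Put $h=\min_eC_e/(2\bar q)$, and consider a step $[t_1,t_1+h]\cap[0,T]$. There $\xi_e\le\frac12$, so every outlet value equals $F_e(t,\xi_e(t))$.

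Equation (2.3) determines the $X_i$, and with them all flows and outlet values. The algebraic equations then give the inlet values, and the characteristics give the solution on the step. It is continuous because the algebraic equations hold at $t_1$.

By (2.2), $\theta_S\le(P/Q_{\min})\max\{w_1,\eta\}$. Hence $\max\{\eta,\max\theta\}$ grows by at most a fixed factor per step. This proves 1).

For 2), suppose that $\theta^k(t_1,\cdot)\to\theta(t_1,\cdot)$ in $L^1$. The solutions of (2.3) converge uniformly to a strictly increasing limit. So $X_e^k\to X_e$ uniformly on the step.

We use the following fact. Let $f^k\to f$ in $L^1$ with $f$ continuous, and let $\varphi^k\to\varphi$ uniformly with uniform bi-Lipschitz bounds. Then $f^k\circ\varphi^k\to f\circ\varphi$ in $L^1$, as one sees by inserting $f\circ\varphi^k$.

By this fact the outlet values converge in $L^1$. The inlet values are Lipschitz functions of the outlet values and of the power, so they converge in $L^1$ too. A second application gives convergence of the state at each time of the step. Induction over the steps proves the $L^1$ assertion. If $P^k\to P$ uniformly, every convergence in this argument is uniform. ∎

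## B. Proofs of Lemmas 2.4 and 2.6

Consider a pipe with $N=n_e$ cells after a time $t_1$. Regard $Z_j=e^{\kappa_e(t-t_1)}(\theta_{e,j}+a)$ as a function of $\xi=\xi_e(t)$, formed with the discrete flow. Then (2.5) reads $Z_j'=N(Z_{j-1}-Z_j)$, and
$$
Z_j(\xi)=\sum_{l=0}^{j-1}e^{-N\xi}\frac{(N\xi)^l}{l!}Z_{j-l}(0)+\int_0^\xi\gamma_j(r)Z_0(\xi-r)\,dr,\qquad\gamma_j(r)=Ne^{-Nr}\frac{(Nr)^{j-1}}{(j-1)!}. \tag{B.1}
$$
Place the initial value $Z_l(0)$ at the point $l/N$ and the inlet value $Z_0(r)$ at the point $-r$. Then (B.1) averages these data with a probability measure. For $\xi\le1$ its mean square distance from the foot $j/N-\xi$ of the characteristic is at most $2/N$, by the variances of the Poisson and gamma laws. Moreover, Stirling's formula gives
$$
\max_{[0,\xi_*]}\gamma_N\to0\quad\text{as }N\to\infty,\qquad\text{for each }\xi_*<1. \tag{B.2}
$$

*Proof of Lemma 2.4.* Choose $0<\eta<\min_i\min_{[0,T]}w_i$ and apply the cut-off to the DAE. This gives an ordinary differential equation with a locally Lipschitz right-hand side of linear growth. It is globally solvable, and it preserves $\theta\ge-a$ as well as $\theta\le0$ on the return pipes.

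Suppose that the cell values converge at $t_1$, and consider one step as in Appendix A. Let $M_n$ be the maximum of $\theta+a$ over all cells and inlets during the step. By (B.1) and (B.2), the outlet values are at most $K+o(1)M_n$, with $K$ independent of the mesh. A bound of the same form follows for the inlets, and then for all cells. Hence $M_n$ is bounded.

Now (B.1) shows that the outlet values equal $F_e(t,\xi_e(t))+o(1)$ uniformly. So the inverse of the discrete $\xi_i$ solves (2.3) up to $o(1)$. By Gronwall's lemma the cumulative flows converge uniformly, and so do the outlet values, flows and inlet values.

The limiting data in (B.1) are continuous, also at the point $0$. Thus all cell values converge uniformly on the step. Induction over the steps gives convergence on $[0,T]$, and the cut-off is inactive for large $n$. ∎

*Proof of Lemma 2.6.* Suppose that the solution of (2.1) exists at a time $t>\sigma(\xi_*)$. If $\xi_i(t)<\xi_*$, then $t=\sigma(\xi_i(t))\le\sigma(\xi_*)$, which is false. If $\xi_i(t)\ge\xi_*$, then $w_i$ has taken the value $F_i(\sigma(\xi_*),\xi_*)<0$, which is impossible. So $\tau(P)\le\sigma(\xi_*)<T$. By Lemma 2.3, the hypothesis persists under uniformly small changes of $P$.

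Next suppose that the DAE has solutions on $[0,T]$ along a sequence with $n\to\infty$. By uniqueness and Lemma 2.4, their cell values converge at $t_1$. Consider pipe $i$ for $0\le\xi\le\zeta_n:=\min\{\xi_*,\xi_i(T)\}$. Summing the equations for the $Z_j$ gives
$$
\int_0^{\zeta_n}Z_0\le\frac1N\sum_{j=1}^NZ_j(\zeta_n)+\int_0^{\zeta_n}Z_N .
$$
The total discrete heat $\sum_e(C_e/n_e)\sum_{j\ge1}(\theta_{e,j}+a)$ has nonnegative terms and derivative at most $P$. This bounds the first term on the right. Since $q_iw_i=Q_i$, the second is at most $e^{\kappa_iT}\big(a+C_i^{-1}\int_0^TQ_i\big)$.

By (B.2), the inflow term in (B.1) for $j=N$ therefore tends to zero. Hence $w_i=F_i(t,\xi)+o(1)$ uniformly for $\xi\le\zeta_n$. As $w_i>0$, also $w_i=\max\{F_i,0\}+o(1)$. Gronwall's lemma shows that the inverse $\sigma_n$ of the discrete $\xi_i$ satisfies $\sigma_n-\sigma\to0$ uniformly on $[0,\zeta_n]$.

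For large $n$ we get $\sigma_n(\zeta_n)\le\sigma(\xi_*)+o(1)<T$, so $\zeta_n=\xi_*$. The arrival temperature at time $\sigma_n(\xi_*)$ then tends to $F_i(\sigma(\xi_*),\xi_*)<0$. This contradicts $w_i>0$. ∎
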